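\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assm}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sbar}{\overline{\mathcal S}}
\newcommand{\cA}{\mathcal A}
\newcommand{\eone}{\boldsymbol{\mathsf e}_1}

\title{A Short Proof of Linear-like Behavior in\\ Adaptive Set-Point Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Shahab on adaptive pole placement with the classical projection algorithm. The plant is discrete-time, and its parameters lie in a known convex and compact set of coprime models with no zero at one. The theorem bounds the closed-loop state by a decaying exponential on the initial condition, a convolution with the disturbance, and an offset due to the set-point and the estimator constant. It also gives asymptotic tracking under constant disturbances. We prove the full theorem from one inequality between consecutive time instants, satisfied by a quadratic form in the regressor multiplied by an exponential of the squared parameter error. Iterating this inequality gives the bound, and summing it gives tracking. The proof needs no partition of the time axis and no stability theorem for time-varying systems.
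\end{abstract}

\section{Introduction}

An adaptive controller identifies a plant while controlling it, so the closed loop is nonlinear even when the plant is linear. Early discrete-time results, e.g. \cite{grc}, \cite{gs}, established boundedness and tracking in the absence of disturbances. It was later found that projecting the estimates onto a convex set keeps the signals bounded under bounded disturbances, e.g. see \cite{wenhill} and \cite{ydstie}.

More recently, Miller and Shahab obtained \emph{linear-like} bounds, in which the initial condition decays exponentially and the disturbance enters through a convolution \cite{scl17}, \cite{miller17}, \cite{mcss18}, \cite{cdc19}, \cite{tac22}. Those results use the ideal projection algorithm. The classical algorithm has a constant $\mu>0$ in its denominator, which leads to an offset of order $\sqrt\mu$. It was treated for model reference control in \cite{tac25}, and for set-point tracking with possibly non-minimum phase plants by Shahab in \cite{shahab}.

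The only earlier proof that we know of the main theorem of \cite{shahab} is the original one, which extends the method of \cite{miller17}. Time is divided according to the size of the regressor relative to $\sqrt\mu$, and then divided again according to its size relative to the disturbance. Kreisselmeier's lemma on perturbed slowly varying systems \cite{kreiss} is applied on some of the pieces, and two inductions join the pieces together. A deadbeat observer then recovers the plant input, and tracking has a separate convergence argument.

In this paper we prove the same theorem, with the same decay rates and the same uniformity, without any of these steps. We use the function
\[
V=\exp\bigl(\kappa\|\tilde\theta\|^2\bigr)\,\psi^\top Q_{\hat\theta}\,\psi ,
\]
where $\psi$ is the regressor, $\tilde\theta$ is the parameter error, $Q_{\hat\theta}$ is a Lyapunov matrix for the estimated closed loop, and $\kappa$ is a constant. A prediction error can increase the quadratic form. Up to disturbance terms, the same error decreases $\|\tilde\theta\|^2$, and the inequality $1+x\le\exp(x)$ sets one effect against the other. Since the exponential factor is bounded above and below, a bound on $V$ is directly a bound on $\|\psi\|^2$.

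The ingredients have clear precedents. Adding the squared parameter error to the logarithm of a quadratic function of the state goes back at least to Johansson \cite{johansson}, and Akhtar and Bernstein \cite{akhtar} use such a function to prove Lyapunov stability of model reference adaptive control. Our $V$ is an exponentiated variant. Frozen-time Lyapunov matrices are the classical tool of Desoer \cite{desoer}, and the estimator inequalities are standard \cite{gs}, \cite{tac25}. K\"ohler \cite{kohler} combines a one-step contraction driven by the prediction error with an estimator inequality to obtain semi-global and regional energy bounds in adaptive predictive control. Our contribution is to show that the exponentiated function gives the global convolution bound directly, for every decay rate allowed in \cite{shahab} and uniformly in $\mu$. No result from these works is assumed in the proofs.

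\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\boldsymbol\ell_\infty$ for the bounded real sequences, and $\eone$ for the first standard basis vector. Identity and zero matrices are $I$ and $\mathbf 0$, with sizes as subscripts when needed. The Euclidean projection onto a nonempty closed convex set $\Omega$ is $\mathrm{Proj}_\Omega$; it fixes the points of $\Omega$ and does not increase distances.

\section{The Setup}

The plant, the assumptions and the controller are those of \cite{shahab}. The output $y$, input $u$ and disturbance $w$ are scalar and satisfy, for $t\in\Z$,
\begin{equation}
y(t)=\sum_{j=1}^n a_jy(t-j)+\sum_{j=1}^n b_ju(t-j)+w(t-1).
\label{plant}
\end{equation}
The unknown vector $\theta=[a_1\;\cdots\;a_n\;\,b_1\;\cdots\;b_n]^\top$ lies in a known set $\mathcal S\subset\R^{2n}$. Let
\[
\mathbf A_\theta(z^{-1}):=1-\sum_{j=1}^na_jz^{-j},\quad
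\mathbf B_\theta(z^{-1}):=\sum_{j=1}^nb_jz^{-j}.
\]

\begin{assm}\label{a1}
The set $\mathcal S$ is compact and convex, and $z^n\mathbf A_\theta(z^{-1})$ is coprime to $z^n\mathbf B_\theta(z^{-1})$ whenever $\theta\in\mathcal S$.
\end{assm}

\begin{assm}\label{a2}
$\mathbf B_\theta(1)\ne0$ for all $\theta\in\mathcal S$.
\end{assm}

Given a set-point $r\in\R$, put $\overline y(t):=y(t)-r$ and
\[
\overline u(t):=u(t)-u(t-1),\quad \overline w(t):=w(t)-w(t-1).
\]
Write
\[
\overline{\mathbf A}_\theta(z^{-1}):=(1-z^{-1})\mathbf A_\theta(z^{-1})
=1-\sum_{j=1}^{n+1}\overline a_jz^{-j}.
\]
Subtracting two consecutive instances of \eqref{plant} gives the auxiliary plant
\begin{equation}
\overline y(t+1)=\psi(t)^\top\theta^*+\overline w(t),
\label{aux}
\end{equation}
where
\begin{align*}
\theta^*&:=[\overline a_1\;\cdots\;\overline a_{n+1}\;\;b_1\;\cdots\;b_n]^\top,\\
\psi(t)&:=[\overline y(t)\;\cdots\;\overline y(t-n)\;\;
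\overline u(t)\;\cdots\;\overline u(t-n+1)]^\top .
\end{align*}
Let $\Sbar\subset\R^{2n+1}$ be the image of $\mathcal S$ under the affine map $\theta\mapsto\theta^*$. It is compact and convex; denote its diameter by $\overline{\mathbf s}$. The two assumptions make $z^{n+1}\overline{\mathbf A}_\theta(z^{-1})$ and $z^n\mathbf B_\theta(z^{-1})$ coprime.

The quantity to be bounded is
\[
\phi(t):=[y(t)\;\cdots\;y(t-n)\;\;u(t)\;\cdots\;u(t-n)]^\top ,
\]
starting from $\boldsymbol\phi_0:=\phi(t_0)$. Note that \eqref{plant} at $t=t_0$ determines $w(t_0-1)$ from $\boldsymbol\phi_0$.\footnote{If \eqref{plant} is imposed only for $t>t_0$, then $w(t_0-1)$ has no effect on the trajectory, and we redefine it by \eqref{plant} at $t=t_0$. A constant disturbance still has $\overline w(t)=0$ for $t>t_0$, which is all that we use.}

\section{The Adaptive Controller}

\subsection{Parameter estimation}

Starting from $\hat\theta(t_0)=\theta_0\in\Sbar$, the estimator forms the prediction error
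\begin{equation}
e(t+1):=\overline y(t+1)-\psi(t)^\top\hat\theta(t)
\label{pred}
\end{equation}
and, with a constant $\mu>0$, updates according to
\begin{equation}
\hat\theta(t+1)=\mathrm{Proj}_{\Sbar}\left\{\hat\theta(t)
+\frac{\psi(t)\,e(t+1)}{\mu+\|\psi(t)\|^2}\right\}.
\label{est}
\end{equation}
Let $\tilde\theta(t):=\hat\theta(t)-\theta^*$, and measure the progress made in one step by
\[
d(t):=\|\tilde\theta(t)\|^2-\|\tilde\theta(t+1)\|^2 .
\]
Because of the disturbance, $d(t)$ may be negative. We need two standard facts, cf. \cite{gs}, \cite{tac25}.

\begin{prop}\label{p_est}
If the estimator \eqref{est} is applied to \eqref{aux} with $\theta_0,\theta^*\in\Sbar$ and $\mu>0$, then for all $t\ge t_0$,
\begin{gather}
\|\psi(t)\|\,\|\hat\theta(t+1)-\hat\theta(t)\|\le|e(t+1)|,
\label{est1}\\
\frac{e(t+1)^2}{\mu+\|\psi(t)\|^2}\le
2d(t)+\frac{4\overline w(t)^2}{\mu+\|\psi(t)\|^2}.
\label{est2}
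\end{gather}
\end{prop}

\begin{proof}
The short computation is in the Appendix.
\end{proof}

\subsection{Control law}

Fix a real polynomial $\mathbf A^*(z^{-1})=1+\sum_{j=1}^{2n+1}a_j^*z^{-j}$. Let $\underline\lambda$ be the largest modulus of a root of $z^{2n+1}\mathbf A^*(z^{-1})$; we require $\underline\lambda<1$. Each $\vartheta\in\Sbar$ lists the coefficients of an auxiliary model $(\overline{\mathbf A},\mathbf B)$. For this model choose
\[
\mathbf L=1+\sum_{j=1}^nl_jz^{-j},\qquad
\mathbf P=\sum_{j=1}^{n+1}p_jz^{-j}
\]
so that
\begin{equation}
\overline{\mathbf A}\,\mathbf L+\mathbf B\,\mathbf P=\mathbf A^* .
\label{dioph}
\end{equation}
This is a linear system of $2n+1$ equations in $2n+1$ unknowns, and it is nonsingular. Indeed, if $(\delta\mathbf L,\delta\mathbf P)$ solves the homogeneous system, coprimeness forces $z^{n+1}\overline{\mathbf A}$, of degree $n+1$, to divide $z^{n+1}\delta\mathbf P$, of degree at most $n$. Hence $\delta\mathbf P=0$ and $\delta\mathbf L=0$. With
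\[
K_\vartheta:=-[\,p_1\;\cdots\;p_{n+1}\;\;l_1\;\cdots\;l_n\,],
\]
the control law is
\begin{equation}
u(t+1)=u(t)+K_{\hat\theta(t)}\psi(t),\qquad t\ge t_0.
\label{ctrl}
\end{equation}

\section{Preliminary Analysis}

Equations \eqref{pred} and \eqref{ctrl} together read
\begin{equation}
\psi(t+1)=\cA_{\hat\theta(t)}\psi(t)+\eone e(t+1),
\label{loop}
\end{equation}
where
\[
\cA_\vartheta:=\begin{bmatrix}
\vartheta^\top\\
[\,I_n\;\;\;\mathbf 0_{n\times(n+1)}\,]\\
K_\vartheta\\
[\,\mathbf 0_{(n-1)\times(n+1)}\;\;\;I_{n-1}\;\;\;\mathbf 0_{(n-1)\times1}\,]
\end{bmatrix}.
\]
We first record a fact about these constant matrices.

\begin{prop}\label{p_Q}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\lambda\in(\underline\lambda,1)$. For each $\vartheta\in\Sbar$ the equation
\begin{equation}
\cA_\vartheta^\top Q_\vartheta\cA_\vartheta=\lambda^2(Q_\vartheta-I)
\label{lyap}
\end{equation}
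has a unique solution, and $Q_\vartheta=Q_\vartheta^\top\succeq I$. Both $\cA_\vartheta$ and $Q_\vartheta$ are bounded Lipschitz functions of $\vartheta\in\Sbar$.
\end{prop}

\begin{proof}
This follows from \eqref{dioph} and Cramer's rule; details are in the Appendix.
\end{proof}

For a constant $\kappa>0$, define
\begin{gather*}
X(t):=\psi(t)^\top Q_{\hat\theta(t)}\psi(t),\quad
E(t):=\exp\bigl(\kappa\|\tilde\theta(t)\|^2\bigr),\\
V(t):=E(t)X(t).
\end{gather*}
The next proposition is the core of the paper.

\begin{prop}\label{p_main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\lambda\in(\underline\lambda,1)$. There are $\kappa,c>0$, depending only on $\mathcal S$, $\mathbf A^*$ and $\lambda$, such that for every $\mu>0$, every trajectory of \eqref{plant}, \eqref{est}, \eqref{ctrl}, and every $t\ge t_0$,
\begin{equation}
1\le E(t)\le c,\qquad \|\psi(t)\|^2\le V(t)\le c\|\psi(t)\|^2,
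\label{equiv}
\end{equation}
and
\begin{align}
V(t+1)\le{}&\lambda^2V(t)+c\,\overline w(t)^2\nonumber\\
&+\lambda^2\mu\,[E(t)-E(t+1)].
\label{key}
\end{align}
\end{prop}

\begin{proof}
The proof is in the Appendix. It expands $X(t+1)$ using \eqref{loop}, and then eliminates the prediction error using \eqref{est2}.
\end{proof}

\section{The Main Result}

We can now prove \cite[Theorem 1]{shahab}.

\begin{theorem}\label{thm}
Let Assumptions \ref{a1} and \ref{a2} hold, and let the plant \eqref{plant} be controlled by \eqref{est} and \eqref{ctrl}. For each $\lambda\in(\underline\lambda,1)$ there is a $\gamma>0$ such that, for all $t_0\in\Z$, $\theta\in\mathcal S$, $\boldsymbol\phi_0\in\R^{2(n+1)}$, $\theta_0\in\Sbar$, $\mu>0$, $r\in\R$ and $w\in\boldsymbol\ell_\infty$:

i) for every $t\ge t_0$,
\begin{align}
\|\phi(t)\|\le{}&\gamma\lambda^{t-t_0}\|\boldsymbol\phi_0\|
+\gamma\bigl(|r|+\sqrt\mu\bigr)\nonumber\\
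&+\gamma\sum_{j=t_0}^{t-1}\lambda^{t-1-j}|w(j)|;
\label{bound}
\end{align}

ii) $\lim_{t\to\infty}y(t)=r$ whenever $w$ is constant.
\end{theorem}

\begin{proof}
The proof is in the Appendix. The last term of \eqref{key} is at most $c\mu$, which leads to i). The same term telescopes, which leads to ii).
\end{proof}

\begin{remark}\label{r_energy}
The proof of ii) shows that, for every disturbance and every $T\ge t_0$,
\begin{equation}
\sum_{t=t_0}^{T}\|\psi(t)\|^2\le\frac{c}{1-\lambda^2}
\Bigl[\|\psi(t_0)\|^2+\mu+\sum_{t=t_0}^{T-1}\overline w(t)^2\Bigr].
\label{energy}
\end{equation}
Thus the tracking error is square-summable, and tends to zero, as soon as the increments of $w$ are square-summable. Bounds on the average tracking error are announced in \cite[Remark 4]{shahab}.
\end{remark}

\begin{remark}
The argument also covers the ideal algorithm, meaning \eqref{est} with $\mu=0$ and no update when $\psi(t)=0$. Nothing changes at times when $\psi(t)\ne0$. When $\psi(t)=0$ we have $d(t)=0$ and $e(t+1)=\overline w(t)$, so \eqref{est1} and \eqref{elim} below hold trivially. These are the only estimator inequalities that enter \eqref{key}. Hence Theorem~\ref{thm} holds for $\mu=0$ as well; see \cite{mcss18}, \cite{cdc19} and \cite{tac22} for earlier results with the ideal algorithm.
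\end{remark}

\section{Summary and Conclusions}

For a convex and compact set of coprime plants with no zero at one, we have derived both parts of the set-point tracking theorem of \cite{shahab} from the inequality \eqref{key}. This inequality holds at every time step, whatever the sizes of the regressor and the disturbance. The controller is unchanged, and a simulation of it can be found in \cite{shahab}.

The constant $c$ contains the factor $\exp(\kappa\overline{\mathbf s}^2)$, and we do not claim that the resulting gain is tight. It would be interesting to find a similar function for the switching controllers of \cite{tac22}, which allow non-convex uncertainty sets.

\section*{Appendix}

In one-step computations we omit the argument $t$ and mark values at $t+1$ by a superscript $+$. We abbreviate $e:=e(t+1)$ and $q:=\mu+\|\psi(t)\|^2$. The constants $c_1,\dots,c_4$ depend only on $\mathcal S$, $\mathbf A^*$ and $\lambda$.

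\section*{Proof of Proposition \ref{p_est}}

\begin{proof}
The projection fixes $\hat\theta$ and does not increase distances, so $\|\hat\theta^+-\hat\theta\|\le\|\psi\||e|/q$. As $\|\psi\|^2\le q$, this gives \eqref{est1}. The projection also fixes $\theta^*$, so $\|\tilde\theta^+\|\le\|\tilde\theta+\psi e/q\|$. By \eqref{aux} and \eqref{pred} we have $\psi^\top\tilde\theta=\overline w-e$, and squaring yields
\[
-d\le\frac{2e(\overline w-e)}{q}+\frac{\|\psi\|^2e^2}{q^2}
\le\frac{2e\overline w-e^2}{q}.
\]
Now $2e\overline w\le\frac12e^2+2\overline w^2$ gives \eqref{est2}.
\end{proof}

\section*{Proof of Proposition \ref{p_Q}}

\begin{proof}
Let $z\ne0$ be an eigenvalue of $\cA_\vartheta$. The shift rows force its eigenvector to have the form
\[
[\,\alpha\;\;\alpha z^{-1}\;\cdots\;\alpha z^{-n}\;\;\;
\beta\;\cdots\;\beta z^{-(n-1)}\,]^\top
\]
with $(\alpha,\beta)\ne(0,0)$. The other two rows say that $\overline{\mathbf A}\alpha-\mathbf B\beta=0$ and $\mathbf P\alpha+\mathbf L\beta=0$, with the polynomials evaluated at $z^{-1}$. The determinant of this pair must vanish, and it equals $\mathbf A^*(z^{-1})$ by \eqref{dioph}. Hence $|z|\le\underline\lambda<\lambda$.

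It follows that
\[
Q_\vartheta:=\sum_{k=0}^\infty\lambda^{-2k}(\cA_\vartheta^k)^\top\cA_\vartheta^k\succeq I
\]
converges and solves \eqref{lyap}. The solution is unique, since the difference $D$ of two solutions satisfies $D=\lambda^{-2k}(\cA_\vartheta^k)^\top D\cA_\vartheta^k\to0$.

So \eqref{dioph} and \eqref{lyap} are nonsingular square linear systems for every $\vartheta\in\Sbar$. By Cramer's rule, $K_\vartheta$, and then $\cA_\vartheta$ and $Q_\vartheta$, are smooth on an open neighborhood of $\Sbar$. Since $\Sbar$ is compact and convex, they are bounded and Lipschitz on it.
\end{proof}

\section*{Proof of Proposition \ref{p_main}}

\begin{proof}
Let $c_1\ge1$ bound $\|\cA_\vartheta\|$, $\|Q_\vartheta\|$ and the Lipschitz constant of $Q_\vartheta$ on $\Sbar$. Write $\cA:=\cA_{\hat\theta(t)}$ and $Q:=Q_{\hat\theta(t)}$.

\underline{Step 1 \emph{(The quadratic form).}}
By \eqref{loop},
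\begin{align*}
X^+={}&(\cA\psi)^\top Q\,\cA\psi+(\cA\psi)^\top(Q^+-Q)\cA\psi\\
&+2e\,\eone^\top Q^+\cA\psi+e^2\,\eone^\top Q^+\eone .
\end{align*}
The first term equals $\lambda^2X-\lambda^2\|\psi\|^2$ by \eqref{lyap}. The second is at most $c_1^3\|\hat\theta^+-\hat\theta\|\|\psi\|^2\le c_1^3\|\psi\||e|$ by \eqref{est1}. Therefore
\begin{align}
X^+&\le\lambda^2X-\lambda^2\|\psi\|^2+3c_1^3\|\psi\||e|+c_1e^2\nonumber\\
&\le\lambda^2X+c_2e^2,
\label{quad}
\end{align}
where completing the square gives $c_2:=c_1+9c_1^6/(4\lambda^2)$.

\underline{Step 2 \emph{(The exponential weight).}}
Multiply \eqref{est2} by $X+\mu$, which lies between $q$ and $c_1q$. Whatever the sign of $d$, we get
\begin{equation}
e^2\le2d\,(X+\mu)+4c_1\overline w^2 .
\label{elim}
\end{equation}
Set $\kappa:=2c_2/\lambda^2$. Substituting \eqref{elim} into \eqref{quad} and adding $\lambda^2\mu$ to both sides gives
\[
X^++\lambda^2\mu\le\lambda^2(1+\kappa d)(X+\mu)+4c_1c_2\overline w^2 .
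\]
Since $1+\kappa d\le\exp(\kappa d)=E/E^+$, multiplying by $E^+$ yields
\[
V^++\lambda^2\mu E^+\le\lambda^2V+\lambda^2\mu E+4c_1c_2E^+\overline w^2 .
\]
At all times $1\le E\le\exp(\kappa\overline{\mathbf s}^2)$ and $\|\psi\|^2\le X\le c_1\|\psi\|^2$. So \eqref{equiv} and \eqref{key} hold with $c:=4c_1c_2\exp(\kappa\overline{\mathbf s}^2)$.
\end{proof}

\section*{Proof of Theorem \ref{thm}}

\begin{proof}
Take $\kappa$ and $c$ from Proposition \ref{p_main}.

\underline{Part i).}
By \eqref{equiv} and \eqref{key}, $V^+\le\lambda^2V+c\mu+c\overline w^2$. Iterate this from $t_0$, apply \eqref{equiv}, and take square roots using $\sqrt{a+b}\le\sqrt a+\sqrt b$. For $t\ge t_0$ we obtain
\begin{align}
\frac{\|\psi(t)\|}{\sqrt c}\le{}&\lambda^{t-t_0}\|\psi(t_0)\|
+\sqrt{\frac{\mu}{1-\lambda^2}}\nonumber\\
&+\sum_{j=t_0}^{t-1}\lambda^{t-1-j}|\overline w(j)| .
\label{psibound}
\end{align}

It remains to return to the original variables. Rearranging \eqref{plant} gives
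\begin{align*}
\mathbf B_\theta(1)u(t)={}&y(t)-\sum_{j=1}^na_jy(t-j)-w(t-1)\\
&+\sum_{j=1}^nb_j\,[u(t)-u(t-j)].
\end{align*}
For $0\le j\le n$, the number $y(t-j)-r$ is an entry of $\psi(t)$, and $u(t)-u(t-j)$ is a sum of $j$ entries of $\psi(t)$. By compactness and Assumption~\ref{a2}, $\theta$ is bounded and $|\mathbf B_\theta(1)|$ is bounded away from zero on $\mathcal S$. This bounds $u(t)$, and then each $u(t-j)$, so
\begin{equation}
\|\phi(t)\|\le c_3\bigl(\|\psi(t)\|+|r|+|w(t-1)|\bigr).
\label{phipsi}
\end{equation}

Now let
\[
\Sigma(t):=\lambda^{t-t_0}|w(t_0-1)|+\sum_{j=t_0}^{t-1}\lambda^{t-1-j}|w(j)| .
\]
Then $|w(t-1)|\le\Sigma(t)$ for $t\ge t_0$. Since $|\overline w(j)|\le|w(j)|+|w(j-1)|$, the sum in \eqref{psibound} is at most $(1+\lambda^{-1})\Sigma(t)$. Finally, the definition of $\psi(t_0)$ and \eqref{plant} at $t=t_0$ give
\[
\|\psi(t_0)\|+|w(t_0-1)|\le c_4\bigl(\|\boldsymbol\phi_0\|+|r|\bigr).
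\]
Inserting \eqref{psibound} and these three bounds into \eqref{phipsi} proves \eqref{bound}, with $\gamma$ depending only on $\mathcal S$, $\mathbf A^*$ and $\lambda$.

\underline{Part ii).}
Sum \eqref{key} over $t_0\le t<T$. The terms containing $E$ add up to $\lambda^2\mu[E(t_0)-E(T)]\le c\mu$, so
\[
(1-\lambda^2)\sum_{t=t_0}^{T}V(t)\le V(t_0)+c\mu+c\sum_{t=t_0}^{T-1}\overline w(t)^2 .
\]
With \eqref{equiv}, this gives \eqref{energy}. If $w$ is constant, then $\overline w(t)=0$ for $t>t_0$, and the right side of \eqref{energy} is bounded in $T$. Hence $\psi(t)\to0$, and in particular its first entry $y(t)-r$ tends to zero.
\end{proof}

\end{document}
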